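# Semi-Cyclic Gradient Descent Needs $\kappa^{3/2}$ Cycles Rather Than $\kappa^2$: Tight Round Complexity at Every Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the communication complexity of semi-cyclic gradient descent (SCGD) for a strongly quasi-convex objective with smooth, possibly non-convex components. Suppose that $n$ devices are visited in a fixed order and take $E$ local steps each. For condition number $\kappa=L/\mu$ and gradient noise $\sigma$ at the minimizers, the theorem of Ma (2020) gives squared distance $\epsilon$ after $\tilde{\mathcal O}\big(n\kappa(\kappa+\frac{\sigma}{\mu\sqrt\epsilon})\big)$ rounds. Under the same assumptions, we show that random, nonnegative, data-independent learning rates reach expected squared distance $\epsilon$ after

$$\tilde{\mathcal O}\Big(\Big(n\sqrt\kappa+\frac{\kappa}{E}\Big)\Big(\kappa+\frac{\sigma}{\mu\sqrt\epsilon}\Big)\Big)$$

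rounds. In particular, when $nE\ge\sqrt\kappa$, the linear phase takes $\tilde{\mathcal O}(\kappa^{3/2})$ cycles through the devices instead of $\tilde{\mathcal O}(\kappa^2)$. We prove a lower bound that matches up to logarithms. It holds for every sequence of learning rates in $[0,1/L]$, even one chosen with full knowledge of the problem.

## 1 Introduction

In federated learning, devices hold different data and often become available in an order that the server cannot change. SCGD passes the model from device to device in that order, and each device takes a few gradient steps on its own loss. Nothing except the model is stored or sent.

[Ma, 2020] analyzes this method without convexity of the local losses and without a uniform bound on their gradient differences. The main theorem there requires $nE\eta=\mathcal O(\mu/L^2)$ for the learning rate $\eta$. It bounds the distance $d(\theta^K)$ to the minimizers after $K$ cycles by

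$$d(\theta^K)^2\le\big(1-\tfrac13\mu nE\eta\big)^K d(\theta^0)^2+12\,\kappa^2n^2E^2\eta^2\sigma^2. \tag{1}$$

The restriction on $\eta$ means that the guarantee needs order $\kappa^2$ cycles to halve the error, even if $\sigma=0$.

To our knowledge, later work has improved neither power of $\kappa$ under these assumptions. The second term of (1) is tight for constant learning rates and $E=1$ [Kim et al., 2025]. The $\kappa^2$ threshold appears even in the recent analysis of [Li, 2026], where the order is reshuffled in every cycle.

We improve both powers by changing only the learning rates, and we show that the new powers are optimal. The table counts cycles, omitting constants and logarithms.

| | Linear phase | Cost of heterogeneity |
|---|---|---|
| [Ma, 2020] | $\kappa^2$ | $\kappa\cdot\frac{\sigma}{\mu\sqrt\epsilon}$ |
| Theorems 3.4 (upper) and 4.1 (lower) | $\kappa^{3/2}+\frac{\kappa^2}{nE}$ | $\big(\sqrt\kappa+\frac{\kappa}{nE}\big)\frac{\sigma}{\mu\sqrt\epsilon}$ |

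With a constant rate, each device always sees the model at its own phase of a periodic oscillation, so the biases of the devices do not cancel. We construct random rates under which all devices see nearly the same distribution of models. In expectation, SCGD then follows a smoothed gradient of the average loss, which is far more stable. To reach the exponent $3/2$, the random perturbation must be created and removed within polylogarithmically many cycles, without introducing a new bias. This is the main difficulty.

**Structure of the Paper.** Section 2 gives the algorithm, earlier work and assumptions. Section 3 proves the upper bounds, first for a constant and then for a diminishing learning-rate scale. Section 4 gives the lower bound. The longer proofs are in the appendices.

## 2 Setup and Related Works

We minimize

$$F(\theta)=\frac1n\sum_{i=1}^n f_i(\theta)$$

over a Euclidean space of any dimension. The devices are numbered in their visiting order.

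**Semi-Cyclic Gradient Descent (SCGD).** Algorithm 1 is the algorithm of [Ma, 2020], with one learning rate for each visit. A visit is one round of communication, so $K$ cycles take $T=nK$ rounds.

> **Algorithm 1** (SCGD with schedule $(\eta_{k,i})$)
>
> Set $\theta=\theta^0$. For $k=1,\dots,K$:
>
> 1. For $i=1,\dots,n$, device $i$ receives $\theta$ and applies $\theta\leftarrow\theta-\eta_{k,i}\nabla f_i(\theta)$ a total of $E$ times.
> 2. Set $\theta^k=\theta$.

A random schedule is *oblivious* if it is drawn before training, from a law that depends only on the numerical parameters in the relevant theorem.

**Earlier Bounds.** For $E=1$, Algorithm 1 is the incremental gradient method. See [Emmanouilidis, 2027] for a survey of this method's shuffled variants.

- With convex components, the error term is $\mathcal O(\kappa n^2\eta^2\sigma^2)$ [Mishchenko et al., 2020]. Objective-gap bounds are in [Liu and Zhou, 2024].
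- Local steps are analyzed in [Li and Lyu, 2025] for random orders, and in [Cho et al., 2023] under uniformly bounded heterogeneity.
- For non-convex components with $\|\nabla f_i-\nabla F\|\le G+P\|\nabla F\|$, [Kim et al., 2025] obtain an objective gap $\tilde{\mathcal O}(\kappa^2G^2/(\mu K^2))$ once $K\gtrsim(1+P)\kappa$. In our setting $P$ can be of order $\kappa$. Their Theorem 4.3 gives a matching lower bound for every constant rate, when $\kappa\ge n\ge4$ and $K$ is large.
- For random reshuffling with non-convex components, [Li, 2026] requires $n\eta\le\mu/(32L^2)$. Larger rates are covered by [Ahn et al., 2020] for quadratic losses or under a gradient bound.

Methods with control variates or server extrapolation, such as [Karimireddy et al., 2020], keep extra state and can be faster than SCGD. Our lower bound does not apply to them.

**Sources of the Techniques.** Hiding prefixes with noise on a binary tree comes from differential privacy [Dwork et al., 2010], [Chan et al., 2011]. Making the position independent of the moving coordinate is the principle of event-chain Monte Carlo [Bernard et al., 2009]. Decomposing a flow into paths is classical [Smirnov, 1993]. Comparison with frozen gradients is also used in [Li, 2026], and piecewise quadratic hard instances appear in [Rajput et al., 2020] and [Cha et al., 2023]. Random step sizes are used for a different purpose in [Altschuler and Parrilo, 2024].

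### 2.1 Assumptions

The assumptions are those of [Ma, 2020]. As there, the set $\Theta^*$ of minimizers is nonempty and convex. Write $d(\theta)$ for the distance to $\Theta^*$, and $\Delta(\theta)=F(\theta)-\min F$.

**Assumption 2.1** (Strong quasi-convexity). *For every $\theta$, with $\theta^*=\mathrm{proj}_{\Theta^*}(\theta)$,*

$$\langle\nabla F(\theta),\theta-\theta^*\rangle\ge\Delta(\theta)+\tfrac\mu2 d(\theta)^2 .$$

**Assumption 2.2** (Smoothness). *Every $\nabla f_i$ is $L$-Lipschitz, where $L\ge\mu>0$.*

**Assumption 2.3** (Finite gradient noise). *$\frac1n\sum_i\sup_{\theta^*\in\Theta^*}\|\nabla f_i(\theta^*)\|^2\le\sigma^2<\infty$.*

We use the notation

$$\chi=\sqrt\kappa+\frac{\kappa}{nE},\qquad \bar\chi=\sqrt\kappa\,\log^{10}(e\kappa)+\frac{\kappa}{nE},\qquad G(\theta)^2=\frac1n\sum_{i=1}^n\|\nabla f_i(\theta)\|^2 .$$

Assumptions 2.2 and 2.3 give

$$G(\theta)\le\sigma+Ld(\theta),\qquad\|\nabla F(\theta)\|^2\le2L\Delta(\theta). \tag{2}$$

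The letters $c,C$ denote positive absolute constants that may change between occurrences. Subscripted constants are fixed.

## 3 Main Results

### 3.1 Main Lemmas

Our schedules are built from short random blocks of cycles.

**Lemma 3.1** (Balanced block). *Let $\rho\in[\frac1{nE},1]$. There is a number $R$ with $1\le R\le C\log^5(e/\rho)$ and the following property. For each $\eta>0$, put $h=nE\eta$ and $H=Rh$. There is a random schedule of $N$ cycles, whose law depends only on $n,E,\rho,\eta$, such that:*

*(a) $\mathbb EN\le365R$, and all rates lie in $[0,\eta]$.*

*(b) Suppose that Assumption 2.2 holds and $LH\le\frac12$. Let $\theta^+$ be the output of the block started at $\theta$. Then, almost surely,*

$$\|\theta^+-\theta+H\nabla F(\theta)\|\le2LH^2G(\theta). \tag{3}$$

*Moreover, there is a random vector $Z$ with $\mathbb E\|Z\|^2\le Ch^2G(\theta)^2$ such that*

$$\big\|\mathbb E\theta^+-\theta+H\,\mathbb E\nabla F(\theta+Z)\big\|\le LH^2\|\nabla F(\theta)\|+2H(\rho Lh+L^2H^2)\,G(\theta). \tag{4}$$

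*Proof.* See Appendix A. □

From now on, fix $\rho=\max\{\kappa^{-1/2},\frac1{nE}\}$ and the corresponding $R$.

**Lemma 3.2** (Progress in one block). *There are absolute constants $c_0,C_0>0$ such that the following holds under Assumptions 2.1–2.3. If*

$$h=nE\eta\le\frac{c_0}{L\bar\chi}, \tag{5}$$

*then $LH\le\frac1{32}$ and*

$$\mathbb E\,d(\theta^+)^2\le\Big(1-\frac{\mu H}4\Big)d(\theta)^2-\frac H4\Delta(\theta)+C_0\,\mu H\,\chi^2h^2\sigma^2 .$$

*Proof.* See Appendix B. □

### 3.2 Non-Asymptotic Analysis with a Constant Learning-Rate Scale

**Theorem 3.3.** *Let $K\ge1$ and let $\eta>0$ satisfy (5). There is an oblivious schedule of $K$ cycles, with rates in $[0,\eta]$, such that under Assumptions 2.1–2.3*

$$\mathbb E\,d(\theta^K)^2\le3e^{-c\mu nE\eta K}\,d(\theta^0)^2+C\,(\kappa n^2E^2+\kappa^2)\,\eta^2\sigma^2 .$$

*Proof.* Concatenate $B=\lfloor K/(730R)\rfloor$ independent blocks. By Lemma 3.2, the output has expected squared distance at most

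$$(1-\mu H/4)^B d(\theta^0)^2+4C_0\chi^2h^2\sigma^2 .$$

By Markov's inequality, the blocks use at most $K$ cycles with probability at least $\frac12$. This event depends only on the schedule. Condition on it, and fill any remaining cycles with zero rates. Conditioning at most doubles the expectation of a nonnegative variable. To finish, use

$$2(1-\mu H/4)^B\le3e^{-\mu hK/2920},\qquad\chi^2h^2\le2(\kappa n^2E^2+\kappa^2)\eta^2 .\qquad\square$$

**Range of Learning Rates.** Since $\bar\chi\le C\kappa$, condition (5) covers the range of (1) up to an absolute constant. When $nE\ge\sqrt\kappa$, the range is wider by a factor $\tilde\Omega(\sqrt\kappa)$. The contraction per cycle then improves from $1-\Theta(\kappa^{-2})$ to $1-\tilde\Theta(\kappa^{-3/2})$.

**Heterogeneity of Data.** The error term is smaller than that of (1) by a factor of order $\min\{\kappa,n^2E^2\}$. When $nE\ge\sqrt\kappa$, it has the order previously known for convex components.

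### 3.3 Analysis with a Diminishing Learning-Rate Scale

Decreasing the scale in stages gives a heterogeneity term with no logarithm. We also obtain a bound on the objective gap.

**Theorem 3.4.** *Let $0<\epsilon\le D^2$. There is an oblivious schedule with rates in $[0,1/L]$ and a deterministic number of cycles*

$$K\le C\left[\Big(\kappa^{3/2}\log^{10}(e\kappa)+\frac{\kappa^2}{nE}\Big)\log\frac{eD^2}{\epsilon}+\Big(\sqrt\kappa+\frac\kappa{nE}\Big)\frac{\sigma}{\mu\sqrt\epsilon}\right]$$

*such that, under Assumptions 2.1–2.3 and $d(\theta^0)\le D$,*

$$\mathbb E\,d(\theta^K)^2\le\epsilon\qquad\text{and}\qquad\mathbb E\,\Delta(\theta^K)\le\mu\epsilon .$$

*Proof.* Put $\epsilon_s=4^{-s}D^2$, and let $S$ be the first index with $\epsilon_S\le\epsilon/2$. In stage $s=1,\dots,S$, run $B_s$ independent blocks with

$$h_s=\min\Big\{\frac{c_0}{L\bar\chi},\ \frac{\sqrt{\epsilon_s}}{\sqrt{8C_0}\,\chi\sigma}\Big\},\qquad H_s=Rh_s,\qquad B_s=\Big\lceil\frac9{\mu H_s}\Big\rceil .$$

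If $\sigma=0$, the second entry of the minimum is $+\infty$. By Lemma 3.2, each block of stage $s$ satisfies

$$\mathbb E\,d(\theta^+)^2\le\Big(1-\frac{\mu H_s}4\Big)\mathbb E\,d(\theta)^2-\frac{H_s}4\mathbb E\,\Delta(\theta)+\frac{\mu H_s}8\epsilon_s . \tag{6}$$

We have $(1-\mu H_s/4)^{B_s}\le e^{-9/4}<\frac18$. By induction, the expected squared distance after stage $s$ is at most $\epsilon_{s-1}/8+\epsilon_s/2=\epsilon_s$.

Next, run further blocks with the parameters of stage $S$. Choose their number independently and uniformly from $\{0,\dots,B_S-1\}$. By (6), the expected squared distance stays at most $\epsilon_S$. Summing (6) over $B_S$ blocks shows that the expected objective gap of the output is at most

$$\frac{4\epsilon_S}{H_SB_S}+\frac{\mu\epsilon_S}2\le\mu\epsilon_S .$$

The expected total number of cycles is at most

$$730R\sum_{s=1}^SB_s\le C\sum_{s=1}^S\frac1{\mu h_s}\le C\Big(\kappa\bar\chi S+\frac{\chi\sigma}{\mu\sqrt\epsilon}\Big).$$

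Let $K$ be twice this bound, rounded up. Condition on using at most $K$ cycles, and pad with zero rates as before. Both errors at most double, and $2\epsilon_S\le\epsilon$. □

**Choice of $E$.** The bound (1) depends on $E$ only through $E\eta$, so it shows no gain from local steps once $\eta$ is tuned. In Theorem 3.4, up to logarithms, the number of rounds is proportional to $n\sqrt\kappa+\kappa/E$. Local steps therefore give a linear speedup until $E$ reaches $\sqrt\kappa/n$.

**Convergence Rate.** For large $K$, the objective gap is $\mathcal O(\chi^2\sigma^2/(\mu K^2))$. For $E=1$, this is below the constant-rate lower bound of [Kim et al., 2025] by a factor of order $\min\{\kappa,n^2\}$.

## 4 Lower Bound

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $E\ge1$, $\kappa\ge C$, $\sigma\ge0$ and $D^2\ge100\epsilon>0$. There is a problem on $\mathbb R^2$ satisfying Assumptions 2.1–2.3, with $\mu$-strongly convex $F$ and $d(\theta^0)\le D$, such that for every schedule with rates in $[0,1/L]$, the inequality $d(\theta^K)^2\le\epsilon$ implies*

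$$K\ge c\left[\kappa^{3/2}\log\frac{D^2}\epsilon+\frac{\kappa^2}{nE}+\Big(\sqrt\kappa+\frac\kappa{nE}\Big)\frac\sigma{\mu\sqrt\epsilon}\right].$$

*Proof.* See Appendix C. □

The problem does not depend on the schedule, and the bound holds for each realization of the rates. It therefore covers random and data-dependent schedules.

**Comparison with Theorem 3.4.** The terms containing $\sigma$ agree up to an absolute constant. When $nE\ge\sqrt\kappa$, the remaining terms agree up to $\log^{10}(e\kappa)$, including the dependence on $\log(1/\epsilon)$. When $nE<\sqrt\kappa$, there is at most one further factor $\log(eD^2/\epsilon)$.

## 5 Conclusion

- Under the assumptions of [Ma, 2020], the optimal round complexity of SCGD with rates in $[0,1/L]$ is $\tilde\Theta\big((n\sqrt\kappa+\kappa/E)(\kappa+\frac\sigma{\mu\sqrt\epsilon})\big)$, for $n\ge2$ and $\kappa$ above an absolute constant.
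- When $nE\ge\sqrt\kappa$ and $\sigma=0$, the optimal linear rate is $\tilde\Theta(\kappa^{3/2})$ cycles per halving of the error.
- Oblivious random rates attain these bounds. In the worst case, knowing the losses can save only logarithmic factors.
- The results concern rounds and gradient evaluations. The constants and the power of the logarithm are large and not optimized. We do not bound the offline cost of sampling the schedule, and we report no experiments.

## References

[Ahn et al., 2020] Ahn, K., Yun, C., and Sra, S. SGD with shuffling: optimal rates without component convexity and large epoch requirements. NeurIPS.

[Altschuler and Parrilo, 2024] Altschuler, J. M. and Parrilo, P. A. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv preprint.

[Bernard et al., 2009] Bernard, E. P., Krauth, W., and Wilson, D. B. Event-chain Monte Carlo algorithms for hard-sphere systems. Physical Review E, 80.

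[Cha et al., 2023] Cha, J., Lee, J., and Yun, C. Tighter lower bounds for shuffling SGD: random permutations and beyond. ICML.

[Chan et al., 2011] Chan, T.-H. H., Shi, E., and Song, D. Private and continual release of statistics. ACM Transactions on Information and System Security, 14(3).

[Cho et al., 2023] Cho, Y. J., et al. On the convergence of federated averaging with cyclic client participation. arXiv:2302.03109.

[Dwork et al., 2010] Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. N. Differential privacy under continual observation. STOC.

[Emmanouilidis, 2027] Emmanouilidis, K. Random reshuffling: general analysis and improved rates. arXiv:2612.42798.

[Karimireddy et al., 2020] Karimireddy, S. P., et al. SCAFFOLD: stochastic controlled averaging for federated learning. ICML.

[Kim et al., 2025] Kim, Y., Cha, J., and Yun, C. Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems. ICML. arXiv:2506.04126.

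[Li, 2026] Li, J. Centered permutation prefixes for SGD with random reshuffling: sharp rates, Hölder geometry, and composite proximal extensions. arXiv:2609.04578.

[Li and Lyu, 2025] Li, Y. and Lyu, X. Sharp bounds for sequential federated learning on heterogeneous data. JMLR, 26.

[Liu and Zhou, 2024] Liu, Z. and Zhou, Z. On the last-iterate convergence of shuffling gradient methods. arXiv:2403.07723.

[Ma, 2020] Ma, S. Semi-cyclic gradient descent outperforms federated averaging with sufficiently small learning rate. ECE 6960-021 course project.

[Mishchenko et al., 2020] Mishchenko, K., Khaled, A., and Richtárik, P. Random reshuffling: simple analysis with vast improvements. arXiv:2006.05988.

[Rajput et al., 2020] Rajput, S., Gupta, A., and Papailiopoulos, D. Closing the convergence gap of SGD without replacement. arXiv:2002.10400.

[Smirnov, 1993] Smirnov, S. K. Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows. Algebra i Analiz, 5(4).

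## A Proof of Lemma 3.1

Let $m=\min\{n,\lceil2/\rho\rceil\}$. Split the devices into $m$ nonempty groups $\mathcal G_1,\dots,\mathcal G_m$ of consecutive devices, each of size at most $2n/m$. If $m=n$, the groups are singletons. Otherwise each has size at most $n\rho$. Set

$$\bar\ell=\lceil\log_2m\rceil,\qquad\Lambda=2\sum_{\ell=0}^{\bar\ell}(\ell+2)^3,\qquad\delta=\frac\rho{4\Lambda},\qquad A=\log\frac1\delta,\qquad R=A\Lambda .$$

Then $\Lambda\ge16$, $A>2$ and $R\le C\log^5(e/\rho)$.

We describe a schedule by the path in $\mathbb R^m$ of the groups' rescaled cumulative rates. A *leg* is a nonnegative move along one coordinate. A *sweep* consists of legs along coordinates $1,\dots,m$, in that order, and represents one cycle.

Sections A.1 and A.2 construct an ideal random path along which all coordinates move together. Section A.3 replaces it by sweeps with the same expected line integrals. Sections A.4 and A.5 deduce the lemma.

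### A.1 A random vector that hides prefixes

Take a complete binary tree of depth $\bar\ell$, and label its first $m$ leaves $1,\dots,m$. Let $I_v$ be the set of labels at or below node $v$. Write $u\prec v$ if $u$ is a strict ancestor of $v$, and $u\preceq v$ if equality is also allowed.

For a node $v$ at depth $\ell$, put $\nu=\ell+2$ and $s_v=\nu^3/\Lambda$. Let $\xi_v$ and $\zeta_v$ have density proportional to $(1-x^2)_+^\nu$, with all these variables independent. Define

$$b_v=\exp\Big(\sum_{u\preceq v}s_u\zeta_u\Big),\qquad a_v=\sum_{u\prec v}s_u\xi_ub_u,\qquad U_j=\sum_{v\preceq j}s_v\xi_vb_v\quad(1\le j\le m).$$

The $s_v$ sum to $\frac12$ along each branch. Hence $\frac12\le b_v\le2$, $|a_v|\le1$ and $|U_j|\le1$.

Condition on all variables except the $\xi_v$ at the leaves. The $U_j$ are then independent, with $C^1$ densities whose values and derivatives are uniformly bounded. So $U$ has a $C^1$ density $p$ supported in $[-1,1]^m$.

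We claim that for all vectors $z_1,\dots,z_m$ and all $\alpha\in\{-1,0,1\}$,

$$\mathbb E\Big\|\sum_jU_jz_j\Big\|^2\le\frac{Cm}{\Lambda^2}\sum_j\|z_j\|^2, \tag{7}$$

$$\int\max_{i\le m}\Big|\sum_{j\le i}\partial_j\big[(1+\alpha u_j)p(u)\big]\Big|\,du\le40\Lambda . \tag{8}$$

*Proof of (7).* We have $\sum_jU_jz_j=\sum_vs_v\xi_vb_v\sum_{j\in I_v}z_j$. The $\xi_v$ are centered, mutually independent, and independent of all the $b_v$, so the cross terms vanish. At depth $\ell$, the sets $I_v$ partition the labels and have size at most $2m\,2^{-\ell}$. By Cauchy–Schwarz, the second moment is at most

$$\frac{8m}{\Lambda^2}\sum_{\ell\ge0}(\ell+2)^62^{-\ell}\sum_j\|z_j\|^2 .$$

*Proof of (8).* For $j\in I_v$,

$$\frac{\partial U_j}{\partial\xi_v}=s_vb_v,\qquad\frac{\partial U_j}{\partial\zeta_v}=s_v(U_j-a_v),$$

and both derivatives vanish for $j\notin I_v$. So for every smooth function $\psi$,

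$$\sum_{j\in I_v}(1+\alpha U_j)\,\partial_j\psi(U)=\frac{1+\alpha a_v}{s_vb_v}\,\frac{\partial\psi(U)}{\partial\xi_v}+\frac\alpha{s_v}\,\frac{\partial\psi(U)}{\partial\zeta_v}.$$

Neither $a_v$ nor $b_v$ depends on $\xi_v$. Integration by parts shows that the expectation of this expression is $\mathbb E[\psi(U)Y_v]$, where

$$Y_v=\frac{1+\alpha a_v}{s_vb_v}\,\omega(\xi_v)+\frac\alpha{s_v}\,\omega(\zeta_v),\qquad\omega(x)=\frac{2\nu x}{1-x^2}.$$

Since $\int_{-1}^1(1-x^2)^\nu dx\ge\frac2{\nu+1}$, we have $\mathbb E|\omega(\xi_v)|^\nu\le(2\nu)^\nu(\nu+1)\le(4\nu)^\nu$. Therefore

$$(\mathbb E|Y_v|^\nu)^{1/\nu}\le\frac{20\nu}{s_v}=\frac{20\Lambda}{\nu^2}.$$

There are at most $2^\nu$ nodes at depth $\ell$, so the expected maximum of $|Y_v|$ over that depth is at most $40\Lambda/\nu^2$.

Each prefix $\{1,\dots,i\}$ is a disjoint union of sets $I_v$, $v\in V_i$, with at most one node at each depth. The identity for $\psi$ gives, almost everywhere,

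$$-\sum_{j\le i}\partial_j[(1+\alpha u_j)p(u)]=p(u)\,\mathbb E\Big[\sum_{v\in V_i}Y_v\,\Big|\,U=u\Big].$$

Thus the left side of (8) is at most $\sum_{\nu\ge2}40\Lambda/\nu^2\le40\Lambda$.

### A.2 The ideal path

Let $r(t)=\min\{t,1,A-t\}$, and define

$$\Gamma(t)=t\mathbf 1+r(t)U,\qquad0\le t\le A .$$

This path runs from $0$ to $A\mathbf 1$, and each coordinate is nondecreasing. Let $p_0$ and $p_1$ be the densities of $\Gamma(\delta)$ and $\Gamma(A-\delta)$. They are supported in $[0,2\delta]^m$ and $[A-2\delta,A]^m$. Define

$$J_j(w)=\int_\delta^{A-\delta}r(t)^{-m}\Big[(1+r'(t)u_j)\,p(u)\Big]_{u=(w-t\mathbf 1)/r(t)}\,dt .$$

Each $J_j$ is nonnegative, $C^1$ and compactly supported. For continuous functions $\phi_1,\dots,\phi_m$, a change of variables gives

$$\mathbb E\int_{\Gamma|_{[\delta,A-\delta]}}\sum_j\phi_j\,dw_j=\int_{\mathbb R^m}\sum_j\phi_jJ_j . \tag{9}$$

Taking $\phi$ to be a gradient shows that $\sum_j\partial_jJ_j=p_0-p_1$.

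Put $S_i=\sum_{j\le i}\partial_jJ_j$, with $S_0=0$, and let $S_*=\max_i|S_i|$. From $|1+r'u_j|\le2$ and (8),

$$\int\max_jJ_j\le2A,\qquad\int S_*\le40\Lambda\int_\delta^{A-\delta}\frac{dt}{r(t)}\le120\Lambda A . \tag{10}$$

### A.3 Replacing the ideal path by sweeps

Define the continuous, compactly supported functions

$$\pi=\Lambda\max_jJ_j+3S_*,\qquad q_i=p_0+\pi-S_i\quad(0\le i\le m).$$

Then $q_0=p_0+\pi$ and $q_m=p_1+\pi$. Since $|\partial_iJ_i|\le2S_*$, for $i\ge1$ we have

$$q_{i-1}-q_i=\partial_iJ_i,\qquad q_i\ge\Lambda J_i+|\partial_iJ_i| . \tag{11}$$

We identify these nonnegative functions with finite measures.

**One leg.** Fix all coordinates except the $i$-th. On the resulting line, let $Q_{i-1}$ and $Q_i$ be the integrals of $q_{i-1}$ and $q_i$ from $-\infty$. By (11), $Q_{i-1}-Q_i=J_i$, so the two measures have the same mass on the line. If $J_{\min}$ is the minimum of $J_i$ on $[u,u+1/\Lambda]$, then (11) also gives

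$$Q_i(u+1/\Lambda)-Q_i(u)\ge J_{\min}+(J_i(u)-J_{\min})=J_i(u).$$

Hence $Q_i(u)\le Q_{i-1}(u)\le Q_i(u+1/\Lambda)$.

Let $T_i(u)$ be the smallest $v\ge u$ with $Q_i(v)=Q_{i-1}(u)$. This is the quantile coupling, so it carries $q_{i-1}$ to $q_i$. It moves each point forward by at most $1/\Lambda$. The mass that crosses a point $v$ is $Q_{i-1}(v)-Q_i(v)=J_i(v)$.

**One sweep.** Applying $T_1,\dots,T_m$ in order defines a sweep from each point $w$, and carries $q_0$ to $q_m$. Let $I_\phi(w)$ be the integral of $\sum_j\phi_j\,dw_j$ along this sweep. By the crossing identity and Fubini's theorem,

$$\int I_\phi\,dq_0=\int\sum_j\phi_jJ_j . \tag{12}$$

**The random path.** Start from a point with density $p_0$ and perform sweeps. After each sweep, stop with probability $p_1/(p_1+\pi)$, evaluated at the current point. Stop also if the denominator vanishes.

Let $P$ be the sub-Markov kernel for performing a sweep and not stopping. Then $q_0P=\pi$, so $q_0=p_0+q_0P$. Iterating,

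$$q_0=\sum_{k<M}p_0P^k+q_0P^M\qquad\text{for all }M\ge1 . \tag{13}$$

This identity has three consequences.

1. The expected number of sweeps is the mass of $\sum_{k\ge0}p_0P^k$. By (13) and (10), it is at most $\int q_0\le1+362R$. In particular, the path stops almost surely.

2. Since $\sum_kp_0P^k\le q_0$, the law of the stopping point is at most $q_m\cdot p_1/(p_1+\pi)=p_1$. Both are probability measures, so they are equal.

3. The expected integral of $\sum_j\phi_j\,dw_j$ along the path equals (9). By (12) and (13), it suffices to show that $\int I_\phi\,d(q_0P^M)\to0$. Run the same process from the finite measure $q_0$. Its paths are coordinatewise monotone, and they stay in a fixed bounded box because $q_0P^M\le q_0$. Their total lengths are therefore uniformly bounded, so the integrated length of sweep $M+1$ tends to zero. The claim follows because $\phi$ is bounded on the box.

Add an initial sweep from $0$ to the starting point, and a final sweep from the stopping point to $A\mathbf 1$. Their legs have length at most $2\delta\le1/\Lambda$. Call the whole path $W$. Its expected number of sweeps is at most $3+362R\le365R$.

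### A.4 The schedule and the proof of (3)

Put $\gamma=\Lambda h/n$, so that $\gamma nA=H$. If sweep $k$ of $W$ has a leg of length $w$ along coordinate $j$, set

$$\eta_{k,i}=\gamma w/E\qquad\text{for all }i\in\mathcal G_j .$$

These rates lie in $[0,\eta]$, which proves (a). Summed over all its local steps, the rates of each device total exactly $\gamma A=H/n$.

Write $g_i=\nabla f_i(\theta)$ and $G=G(\theta)$, so that $\sum_i\|g_i\|\le nG$. Number all local steps of the block by $t$. Step $t$ starts at $x_t$ and uses device $i_t$ and rate $\eta_t$. Define the frozen iterates

$$\hat x_t=\theta-\sum_{s<t}\eta_sg_{i_s}.$$

Smoothness gives $\max_t\|x_t-\theta\|\le HG+LH\max_t\|x_t-\theta\|$, so this maximum is at most $2HG$. Consequently,

$$\|x_t-\hat x_t\|\le2LH^2G\qquad\text{for all }t .$$

The last frozen iterate is $\theta-H\nabla F(\theta)$, which proves (3). The same estimate gives

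$$\Big\|\theta-\theta^+-\sum_t\eta_t\nabla f_{i_t}(\hat x_t)\Big\|\le2L^2H^3G . \tag{14}$$

### A.5 Proof of (4)

Define

$$\bar g_j=\sum_{i\in\mathcal G_j}g_i,\qquad X(w)=\theta-\gamma\sum_jw_j\bar g_j,\qquad\phi_j(w)=\gamma\sum_{i\in\mathcal G_j}\nabla f_i(X(w)).$$

Let $\mathcal I(\cdot)$ denote the vector-valued integral of $\sum_j\phi_j\,dw_j$ along a path. At the endpoints of the legs of $W$, the map $X$ gives the frozen iterates.

**From the sum to $\mathcal I(W)$.** Consider a leg of length $w$ along coordinate $j$. Its contributions to $\sum_t\eta_t\nabla f_{i_t}(\hat x_t)$ and to $\mathcal I(W)$ differ by at most

$$n\rho\,L\gamma^2w^2\sum_{i\in\mathcal G_j}\|g_i\| .$$

If $m=n$, this holds because the sum is a Riemann sum with $E$ equal pieces and $1/E\le n\rho$. If $m<n$, all evaluation points lie within $\gamma w\sum_{i\in\mathcal G_j}\|g_i\|$ of each other, and the total weight is $|\mathcal G_j|\gamma w\le n\rho\gamma w$.

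For each $j$, the squared leg lengths sum to at most $A/\Lambda$. Hence

$$\Big\|\sum_t\eta_t\nabla f_{i_t}(\hat x_t)-\mathcal I(W)\Big\|\le\rho L\gamma^2n^2\frac A\Lambda G=\rho LHhG . \tag{15}$$

**From $W$ to $\Gamma$.** By Section A.3, the middle parts of $W$ and $\Gamma$ have the same expected integral. The initial sweep of $W$ and the segment $\Gamma|_{[0,\delta]}$ can be coupled to have the same endpoint. Both are monotone and lie in a cube whose image under $X$ has diameter at most $2\delta\gamma nG$. They give each device the same weight, which is at most $2\delta\gamma$. So their integrals differ by at most $L(2\delta\gamma n)^2G$. The same argument applies to the final pieces. Therefore

$$\|\mathbb E\mathcal I(W)-\mathbb E\mathcal I(\Gamma)\|\le8\delta^2\Lambda^2Lh^2G\le\rho LHhG . \tag{16}$$

**Evaluating $\mathcal I(\Gamma)$.** Put $Z_t=-\gamma r(t)\sum_jU_j\bar g_j$, so that $X(\Gamma(t))=\theta+Z_t-\gamma nt\nabla F(\theta)$. Then

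$$\mathcal I(\Gamma)=\gamma n\int_0^A\nabla F\big(X(\Gamma(t))\big)\,dt+\int_0^1\sum_jU_j\big[\phi_j(\Gamma(t))-\phi_j(\Gamma(A-t))\big]\,dt .$$

Because $Z_t=Z_{A-t}$, the points $X(\Gamma(t))$ and $X(\Gamma(A-t))$ are within $H\|\nabla F(\theta)\|$ of each other. So the second term has norm at most $\gamma nLH\|\nabla F(\theta)\|\le\frac12LH^2\|\nabla F(\theta)\|$. Replacing $X(\Gamma(t))$ by $\theta+Z_t$ changes the first term by at most $\frac12LH^2\|\nabla F(\theta)\|$.

Let $Z$ be $Z_t$ at an independent uniform time $t\in[0,A]$. Then

$$\|\mathbb E\mathcal I(\Gamma)-H\,\mathbb E\nabla F(\theta+Z)\|\le LH^2\|\nabla F(\theta)\| . \tag{17}$$

Combining (14)–(17) gives (4). Finally, $m\sum_j\|\bar g_j\|^2\le2n^2G^2$, so (7) yields

$$\mathbb E\|Z\|^2\le C\gamma^2n^2G^2/\Lambda^2=Ch^2G^2 .\qquad\square$$

## B Proof of Lemma 3.2

Write $d$, $\Delta$, $G$ and $\nabla F$ for their values at $\theta$, and let $\theta^*=\mathrm{proj}_{\Theta^*}(\theta)$.

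**Consequences of (5).** Since $\rho\ge\kappa^{-1/2}$, we have $R\le C\log^5(e\kappa)$. Hence $R\le C\sqrt\kappa$ and $\sqrt\kappa R^2\le C\bar\chi$. For small enough $c_0$, condition (5) gives $\sqrt\kappa R^2Lh\le\frac1{32}$. Using also $\kappa\rho\le\chi$, we obtain

$$\sqrt\kappa\,LH\le\tfrac1{32},\qquad\rho Lh+L^2H^2\le2\rho Lh\le2\mu\chi h,\qquad L^2H^4\le CLHh^2\le C\mu H\chi^2h^2 . \tag{18}$$

**A perturbed quasi-convexity inequality.** Let $y=\theta+z$. The map $\mathrm{Id}-\mathrm{proj}_{\Theta^*}$ is nonexpansive, since $\Theta^*$ is closed and convex. Assumption 2.1 at $y$ and (2) give

$$\begin{aligned}\langle\nabla F(y),\theta-\theta^*\rangle&\ge\Delta(y)+\tfrac\mu2d(y)^2-\|\nabla F(y)\|\,\|z\|\\&\ge\tfrac12\Delta(y)+\tfrac\mu2d(y)^2-L\|z\|^2 .\end{aligned}$$

Smoothness and (2) give $\Delta\le2\Delta(y)+L\|z\|^2$. Also $d^2\le2d(y)^2+2\|z\|^2$. Therefore

$$\langle\nabla F(\theta+z),\theta-\theta^*\rangle\ge\tfrac14(\Delta+\mu d^2)-2L\|z\|^2 . \tag{19}$$

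The loss here is quadratic in $z$, whereas smoothness alone would give a loss $L\|z\|d$. This is the source of the factor $\sqrt\kappa$ that we gain.

**The recursion.** Expand $\|\theta^+-\theta^*\|^2$. Bound the cross term by (4) and (19), and the square by (3). With (18), this gives

$$\begin{aligned}\mathbb E\,d(\theta^+)^2\le{}&d^2-\tfrac H2(\Delta+\mu d^2)+C\mu H\chi^2h^2G^2\\&+2LH^2d\,\|\nabla F\|+2H^2\|\nabla F\|^2+8\mu H\chi h\,dG .\end{aligned}$$

By (2), (18) and Young's inequality,

$$\begin{aligned}2LH^2d\,\|\nabla F\|&\le\tfrac H8\Delta+16L^3H^3d^2\le\tfrac H8\Delta+\tfrac{\mu H}{64}d^2,\\2H^2\|\nabla F\|^2&\le\tfrac H8\Delta,\\8\mu H\chi h\,dG&\le\tfrac{\mu H}8d^2+128\mu H\chi^2h^2G^2 .\end{aligned}$$

So, for an absolute constant $C_1$ that does not depend on $c_0$,

$$\mathbb E\,d(\theta^+)^2\le\Big(1-\frac{\mu H}3\Big)d^2-\frac H4\Delta+C_1\mu H\chi^2h^2G^2 .$$

Finally, use $G^2\le2\sigma^2+2L^2d^2$ and $\chi Lh\le c_0$. Taking $c_0$ small enough that $2C_1c_0^2\le\frac1{12}$ proves the lemma, with $C_0=2C_1$. □

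## C Proof of Theorem 4.1

We give two problems and use the one with the larger bound. Both have the form

$$f_i(x,y)=F(x,y)+s_i\psi(x,y),$$

where $s_i=1$ for $i\le\lfloor n/2\rfloor$ and $s_i=-\lfloor n/2\rfloor/\lceil n/2\rceil$ otherwise. Thus $\sum_is_i=0$ and $\frac12\le|s_i|\le1$. The sign of the active $s_i$ changes at most $2K$ times in $K$ cycles.

In both problems, $F$ is $\mu$-strongly convex with minimizer $0$, and $\nabla\psi(0)=(\sigma,0)$. So Assumptions 2.1 and 2.3 hold. A superscript $+$ now denotes the result of one local step with rate $\eta\in[0,1/L]$.

### C.1 The cost of the fixed order

We show that

$$K\ge c\sqrt\kappa\Big(\kappa\log\frac{D^2}\epsilon+\frac\sigma{\mu\sqrt\epsilon}\Big). \tag{20}$$

**The problem.** Fix a smooth function $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[1,4]$ and is supported in $(\frac12,5)$. Let $\lambda=c_1L$, $k=\sqrt{\lambda/\mu}$ and $r_j=10^j\sqrt\epsilon$. Define

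$$F=\frac\mu2\Big[x^2+y^2+(kx-y)_+^2+(-kx-y)_+^2\Big],\qquad\psi=\sigma x+\lambda\sum_{j\ge0}r_j^2\sin\Big(\frac x{r_j}\Big)\beta\Big(\frac y{r_j}\Big).$$

The summands have disjoint supports, so $\|\nabla^2\psi\|\le C\lambda$ and $|\partial_y\psi|\le C\lambda|y|$. Also, $\nabla F$ is $(3\mu+2\lambda)$-Lipschitz. Choose the absolute constant $c_1$ small, and then $\kappa$ large, so that every $f_i$ is $L$-smooth, $|\partial_y\psi|\le L|y|/8$ and $k\ge1280$.

For $y\ge0$,

$$\partial_yF=\mu y-\mu(k|x|-y)_+,\qquad|\partial_xF|\le2\lambda|x| .$$

Start at $(0,D)$. Every step then satisfies $y^+\ge\frac34y>0$.

**A potential on one strip.** Fix $j$ with $4r_j<D$. Put $r=r_j$, $\tau=\sigma+\lambda r$ and $\omega=8r/k$, so that $\lambda\omega\le\tau/160$. On the strip $r<y\le4r$, we have $\partial_y\psi=0$ and $\partial_x\psi=\sigma+\lambda r\cos(x/r)$. A step from the strip therefore satisfies

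$$y^+-y\ge\eta\mu(k|x|-2y)\ge\eta\mu k(|x|-\omega). \tag{21}$$

Define the convex function

$$\varphi_i(x)=\frac{8\omega}\tau\,\big|x-10\,\omega\,\mathrm{sgn}(s_i)\big| .$$

We claim that a step of device $i$ from the strip satisfies

$$\varphi_i(x^+)-\varphi_i(x)\ge\eta(\omega-|x|). \tag{22}$$

- If $|x|<10\omega$, then $\cos(x/r)\ge\frac12$, so $\mathrm{sgn}(s_i)\,\partial_xf_i\ge\tau/4-20\lambda\omega\ge\tau/8$. By convexity, the left side of (22) is at least $\varphi_i'(x)(x^+-x)\ge\eta\omega$.
- If $|x|\ge10\omega$, the left side is at least $-\frac{8\omega}\tau\eta(\tau+2\lambda|x|)\ge-\eta(8\omega+|x|/10)\ge\eta(\omega-|x|)$.

By (21) and (22), the potential $y+\mu k\varphi_i(x)$ does not decrease during such a step. A change in the sign of $s_i$ alters it by at most

$$\Xi=\frac{160\mu k\omega^2}\tau=\frac{10240\,\mu r^2}{k\tau}.$$

**Crossing the strip.** If $d(\theta^K)^2\le\epsilon$, some iterate has $y\le r$. Let $t_2+1$ be the index of the first such local iterate. Let $t_1-1$ be the last earlier index with $y>4r$. The iterates $t_1,\dots,t_2$ lie in the strip, with $y_{t_1}>3r$ and $y_{t_2}\le\frac43r$.

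Since $y$ decreases at step $t_2$, (21) gives $|x_{t_2}|<\omega$. Hence $\mu k\varphi_i(x_{t_2})\le\Xi$ for every $i$. If $M_j$ is the number of sign changes among steps $t_1,\dots,t_2-1$, then

$$3r-M_j\Xi\le\tfrac43r+\Xi .$$

Since $r/\Xi\ge k^3/10240\ge2$, it follows that

$$M_j\ge\frac r{2\Xi}=\frac k{20480}\Big(k^2+\frac\sigma{\mu r_j}\Big).$$

Different strips give disjoint time intervals, so $\sum_jM_j\le2K$. There are at least $c\log(D^2/\epsilon)$ admissible indices $j$, including $j=0$. This proves (20).

### C.2 The cost of discrete steps

We show that

$$nEK\ge c\kappa\Big(\kappa+\frac\sigma{\mu\sqrt\epsilon}\Big). \tag{23}$$

**The problem.** Assume $\kappa\ge4000$. Now let $\lambda=L/1000$, $r=\sqrt\epsilon$ and $\tau=\sigma+Lr/40$. Define

$$F=\frac\mu2x^2+\mu y^2,\qquad\psi=x(\tau+\lambda y)-\frac{Lr}{40}\,x\Big(1-\frac{x^2+y^2}{r^2}\Big)_+^2 .$$

The function $x(1-x^2-y^2)_+^2$ has a $20$-Lipschitz gradient. So each $\nabla f_i$ is Lipschitz with constant $2\mu+\lambda+L/2\le L$. Start at $(0,-3r)$.

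**A slowly decreasing quantity.** Put $X=\lambda x/\tau$, $V=\lambda y/\tau$, $a=\eta\mu$ and $b=\eta\lambda s_i$. Then $a\le|b|/2$ and $|b|\le10^{-3}$. A step from outside the disk of radius $r$ is

$$X^+=(1-a)X-b(1+V),\qquad V^+=(1-2a)V-bX .$$

For $\Psi=X^2-2V-V^2$, direct expansion gives

$$\Psi^+=(1-2a-b^2)\Psi+b^2+(2a-4a^2)V^2+a^2X^2+2abX(1-V).$$

We have $2|X(1-V)|\le X^2+(1-V)^2=\Psi+1+2V^2$. Hence, for $\Psi\ge0$,

$$\begin{aligned}\Psi^+&\ge(1-2a-b^2-a|b|)\Psi+b^2-a|b|+2a(1-2a-|b|)V^2\\&\ge\big(1-2a-\tfrac32b^2\big)\Psi+\tfrac12b^2 .\end{aligned}$$

Suppose that $\Psi\ge z$ for some $z\in[0,\frac16]$. Using $|b|\ge\eta\lambda/2$ and then minimizing over $\eta$, we get

$$\Psi^+\ge z-2\eta\mu z+\frac{\eta^2\lambda^2}{16}\ge z-\frac{16\mu^2z^2}{\lambda^2}. \tag{24}$$

**Counting steps.** Let $u=\lambda r/\tau\le\frac1{25}$. Initially $\Psi=6u-9u^2\ge4u$, and $4u\le\frac16$. On the closed disk of radius $r$, we have $\Psi\le u^2+2u<3u$. By induction using (24), after $t$ local steps,

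$$\Psi\ge4u-\frac{256\,t\mu^2u^2}{\lambda^2}\ge3u\qquad\text{whenever }t\le\frac{\lambda^2}{256\mu^2u}.$$

All these iterates lie outside the disk. So $d(\theta^K)^2\le\epsilon$ requires

$$nEK>\frac{\lambda^2}{256\mu^2u}=\frac{\lambda\tau}{256\mu^2r},$$

which gives (23). The larger of the bounds on $K$ from (20) and (23) is at least half their sum, and this proves Theorem 4.1. □
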